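\documentclass[11pt,twoside]{article}
\usepackage[a4paper,left=25mm,right=25mm,top=20mm,bottom=35mm]{geometry}
\usepackage{bm,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand\AIC{\textsc{aic}}
\newcommand\BIC{\textsc{bic}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nd}{\mathcal{N}}
\newcommand{\be}{\bm{\beta}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\tr}{{\scriptscriptstyle\sf T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\begin{center}
\textbf{\Large The Optimal Success Rate of Order Selection in Gaussian\\[3pt]
Random-Design Regression, Below and Beyond the Sample Size}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Information criteria for nested linear regression are often judged by their success rate, the probability of returning the true order exactly. We find the best possible limiting rate for a Gaussian random design with Gaussian errors. The order $S$ and the number of candidate regressors are proportional to the sample size $N$, and the coefficients before and after position $S$ are drawn independently from two different laws of finite variance, at fixed signal-to-noise ratio per coefficient. For all but countably many noise levels, the best rate, averaged over neighbouring orders, is an explicit function of the optimal prediction error. It is positive for every ratio $S/N$, and one criterion attains it without knowing the two laws or the noise level. All criteria built from residual sums of squares, including the \AIC, the \BIC\ and the robust \BIC, fall strictly short, and their average rate vanishes once $S\geq N$. The proof converts predictors into order selectors, and order selectors into predictors that succeed with non-vanishing probability, both at polynomial cost.
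\end{abstract}

\section{Introduction}

Model selection has two traditional aims. One is to predict well, as the \AIC\ does, and the other is to identify the true model, as the \BIC\ does. The two can conflict \cite{yang}, and much work has gone into compromises between them \cite{ding,pas}. De Kock and Eggers \cite{dke} approached the matter through an idea of Akaike \cite{akaike}: the parameters left out of a model need not vanish, and differ from the model parameters only in their prior. They derived a robust \BIC\ and measured how often it returns the true order $S$, for all $S$ up to the number $N$ of data points. For weak signals its success rate settles near $19\%$, close to that of the \AIC\ and far above that of the \BIC.

Their experiment raises three questions. What is the highest success rate that any criterion can have? Can it be reached when neither the coefficient distributions nor the noise level is known? And must order selection stop at $S=N$, where the fit becomes exact and no noise space is left?

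We answer all three for a Gaussian random design with Gaussian errors, with $S$ and the number of candidates proportional to $N$. The coefficients are independent, with one fixed law of finite variance up to position $S$ and another after it. Let $r$ be the limiting optimal mean squared prediction error, and let $q_1$ and $q_0$ be the densities of a model parameter and of a noise parameter after adding Gaussian noise of variance $r$. Except at countably many noise levels, the best success rate, averaged over neighbouring orders, tends to
\begin{align}\label{intro}
\exp\Bigl[-\sum_{m=1}^\infty\frac1m\int\min\bigl(q_0^{\otimes m},q_1^{\otimes m}\bigr)\Bigr].
\end{align}
This number is positive however large $S/N$ is. With centred Gaussian model parameters, vanishing noise parameters and low noise, for example, a model with twice as many parameters as data points is identified exactly in about $8\%$ of cases.

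The prediction error appears because each of the two aims can be reduced to the other. Any predictor with limiting error $s$ yields a criterion whose success rate is (\ref{intro}) with $s$ in place of $r$. Conversely, any criterion which beats that rate yields a predictor whose error is at most $s$ with non-vanishing probability. Both reductions treat their input as a black box.

For an orthonormal design, order selection is a change-point problem with directly observed data, and its solution is classical. Hinkley \cite{hinkley} found the random walk behind (\ref{intro}), and Ritov \cite{ritov} showed that the two distributions need not be known. Shibata \cite{shibata} and Woodroofe \cite{woodroofe} analysed the \AIC\ with the same kind of walk. For a dimension proportional to $N$ but below it, consistency of Bayes factors is studied in \cite{moreno}. Exact recovery of an unordered set of regressors needs a signal-to-noise ratio per coefficient that grows with the dimension \cite{wainwright}, whereas here it stays fixed.

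The reduction of a random design to a scalar Gaussian channel originates in \cite{tse,tanaka,guoverdu}. The resulting formula for the mutual information was proved in \cite{reeves,barbiermacris,barbier}, and it is the one deep result that we import. Sharp error probabilities for efficient tests have been studied for spiked matrices \cite{moitra,nagda}. To our knowledge, the optimal success rate for a random design, its adaptive attainment and the reduction from order selection to prediction are new.

Section \ref{sec:blr} sets out the model and reviews the orthonormal case. Section \ref{sec:chi} bounds the criteria that use only chisquared values, and Section \ref{sec:pred} treats prediction. The two reductions occupy Sections \ref{sec:ic} and \ref{sec:back}. They are combined into the main theorem in Section \ref{sec:res}, and Section \ref{sec:dsc} discusses its scope.

\section{Bayesian linear regression}\label{sec:blr}

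\subsection{Model parameters and noise parameters}\label{sec:model}

We observe an $N\times M$ design matrix $\X$, with ordered columns $\bm v_k$ and rows $\bm x_i$, and the data vector
\begin{align}\label{model}
\bm y=\X\be+\sigma\bm\varepsilon,\qquad X_{ik}\sim\Nd(0,1/N),\qquad\varepsilon_i\sim\Nd(0,1).
\end{align}
Under the hypothesis of order $S$, the \textit{model parameters} $\beta_1,\ldots,\beta_S$ have law $P_1$ and the \textit{noise parameters} $\beta_{S+1},\ldots,\beta_M$ have law $P_0$. All these variables are independent. Throughout the paper, $\sigma>0$ is fixed, $P_0\neq P_1$ are fixed laws of finite variance, and
\begin{align}\label{ratios}
M/N\to\kappa,\qquad S/N\to\gamma,\qquad 0<\gamma<\kappa<\infty .
\end{align}
If $P_0$ is the point mass at zero, the model of order $S$ is correctly specified. Otherwise it is misspecified in the sense of \cite{akaike,dke}. A Gaussian design with known nonsingular covariance reduces to (\ref{model}) by a triangular change of basis, which preserves the nested models. The laws $P_0,P_1$ then refer to the transformed parameters.

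A \textit{criterion} is any function $\hat K$ of $(\X,\bm y)$, possibly randomised. Its \textit{success rate} at $S$ is $\Pr_S(\hat K=S)$. A constant guess is always right at one order, so upper bounds must refer to the mean success rate over several orders. A \textit{range} is a sequence of integer intervals with length tending to infinity and endpoints $\gamma N+o(N)$. An \textit{$L$-block} is an interval $\{S_0,\ldots,S_0+L\}$ with $L$ fixed and $S_0/N\to\gamma$. By subdivision, every range contains an $L$-block whose mean success rate is at least that of the range minus $o(1)$.

The \textit{prediction error} of a vector $\bm b$ is its mean squared error on a new row,
\begin{align}
R(\bm b)=\sigma^2+\|\bm b-\be\|^2/N .
\end{align}
We write $Z$ for a standard normal variable independent of everything else.

\subsection{Success rate for an orthonormal design}

Suppose that the coefficients were observed directly, each with independent $\Nd(0,s)$ noise. Write $q_{j,s}$ for the density of $P_j*\Nd(0,s)$. With $L$ coefficients and $L+1$ possible orders, the best mean success rate is
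\begin{align}
\Psi_L(s)=\frac1{L+1}\int\max_{0\le j\le L}\;q_{1,s}^{\otimes j}\otimes q_{0,s}^{\otimes(L-j)} .
\end{align}
This is continuous in $s$. It is also non-increasing, since noise can always be added. We put $\Psi_L(\infty)=1/(L+1)$ and
\begin{align}\label{psi}
\Psi(s)=\exp\Bigl[-\sum_{m=1}^\infty\frac1m\int\min\bigl(q_{0,s}^{\otimes m},q_{1,s}^{\otimes m}\bigr)\Bigr].
\end{align}
The following lemma is essentially contained in \cite{hinkley}.

\begin{lemma}\label{lem:walk}
Let $\Lambda_m$ be a sum of $m$ independent values of $\log(q_{1,s}/q_{0,s})$. Then
\begin{align}\label{walk}
\Pr\nolimits_{q_{1,s}}(\Lambda_m>0\text{ for all }m\geq1)\;\Pr\nolimits_{q_{0,s}}(\Lambda_m\le0\text{ for all }m\geq1)=\Psi(s).
\end{align}
Moreover $\Psi_L(s)\to\Psi(s)$ as $L\to\infty$, $\Psi$ is strictly decreasing, and $\Psi(s)\geq1-\int\sqrt{q_{0,s}q_{1,s}}>0$.
\end{lemma}

\begin{proof}
By the Sparre Andersen--Spitzer identities \cite[Section XII.7]{feller}, the two factors are
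\[
\exp\Bigl[-\sum_m\tfrac1m\Pr\nolimits_{q_{1,s}}(\Lambda_m\le0)\Bigr]\qquad\text{and}\qquad\exp\Bigl[-\sum_m\tfrac1m\Pr\nolimits_{q_{0,s}}(\Lambda_m>0)\Bigr].
\]
For each $m$ the two probabilities add up to the integral in (\ref{psi}).

The rate $\Psi_L$ is attained by the smallest maximiser of the likelihood. Its success rate at $j$ is the left side of (\ref{walk}), with the two events restricted to $m\le j$ and $m\le L-j$. Averaging over $j$ gives the limit.

Each integral in (\ref{psi}) is non-decreasing in $s$. The first increases strictly, because $q_{1,s}-q_{0,s}$ changes sign and the Gaussian kernel is positive. Finally, the $m$th integral is at most $(\int\sqrt{q_{0,s}q_{1,s}})^m$.
\end{proof}

\section{Noise space and chisquared criteria}\label{sec:chi}

Let $\chi_K^2$ be the squared distance from $\bm y$ to the span of $\bm v_1,\ldots,\bm v_K$. A \textit{chisquared criterion} is one that depends on the data only through $\chi_0^2,\ldots,\chi_M^2$. It may use $P_0$, $P_1$ and $\sigma$. This class contains the \AIC, the corrected \AIC, the \BIC\ and Bayes factors for mixtures of $g$-priors. It also contains the robust \BIC\ of \cite{dke}, whose squared signal is $\chi_0^2-\chi_K^2$.

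\begin{theorem}\label{thm:chi}
Under the assumptions of Section \ref{sec:model}, the mean success rate of a chisquared criterion over a range tends to zero if $\gamma\geq1$. If $\gamma<1$, it is at most $\Psi(r_\chi)+o(1)$, where
\begin{align}\label{rchi}
r_\chi=\frac{\sigma^2+(\kappa-\gamma)\int\beta^2\,\mathrm dP_0}{1-\gamma}.
\end{align}
\end{theorem}

\begin{proof}
If $M<N$, append independent Gaussian columns with zero coefficients. Let $z_1,\ldots,z_N$ be the coordinates of $\bm y$ in the Gram--Schmidt basis of the columns, so that $\chi_K^2=\sum_{k>K}z_k^2$. By the Bartlett decomposition, given $\be$ we may write
\[
z_k=c_k\beta_k+\omega_kg_k,\qquad\omega_k^2=\sigma^2+\frac1N\sum_{l>k}\beta_l^2 .
\]
Here all $c_k$ and $g_k$ are independent, $g_k$ is standard normal, and $Nc_k^2$ is chisquared with $N-k+1$ degrees of freedom.

Fix an $L$-block and put $W=\{S_0+1,\ldots,S_0+L\}$. Deleting the terms $l\in W$ changes each $\omega_k^2$ by $O(1/N)$. Given $\be$, this costs $O(1/N)$ in relative entropy, so it changes the law of the $z_k$ by $o(1)$ in total variation.

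After the deletion, the variables with $k\notin W$ have the same law at every order in the block. Given them, the $z_k$ with $k\in W$ and $k\le N$ are within $o_P(1)$ in total variation of independent variables $\sqrt{(1-\gamma)_+}\,\beta_k+\omega g_k$, where $\omega^2$ is the numerator of (\ref{rchi}). The mean success rate over the block is therefore at most $\Psi_L(r_\chi)+o(1)$, with $r_\chi=\infty$ if $\gamma\geq1$. Now let $L\to\infty$.
\end{proof}

\section{Hierarchical priors and optimal prediction}\label{sec:pred}

For $\beta\sim P_j$, let $I_j(s)$ be the mutual information between $\beta$ and $\beta+\sqrt s\,Z$. Let $m_j(s)$ be the minimum mean squared error of estimating the former from the latter, so that $I_j'(s)=-m_j(s)/2s^2$ \cite{gsv}. Define
\begin{align}\label{pot}
\Phi(s;\alpha,\sigma^2)=\frac\alpha2\Bigl[\log\frac s{\sigma^2}+\frac{\sigma^2}s-1\Bigr]+\gamma I_1(s/\alpha)+(\kappa-\gamma)I_0(s/\alpha)
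\end{align}
and $\phi(\alpha,\sigma^2)=\min_{s>0}\Phi(s;\alpha,\sigma^2)$. We call the noise level \textit{regular} if the minimiser at $\alpha=1$ is unique, and we then denote it by $r$. It satisfies
\begin{align}\label{fix}
r=\sigma^2+\gamma m_1(r)+(\kappa-\gamma)m_0(r).
\end{align}
For given $P_0,P_1,\gamma,\kappa$, all but countably many noise levels are regular. Indeed $\phi(1,\sigma^2)+\frac12\log\sigma^2$ is concave in $\sigma^2$, and every minimiser $s$ supplies the supergradient $1/2s$. At a regular level, the envelope theorem and (\ref{fix}) give
\begin{align}\label{deriv}
\partial_\alpha\phi(1,\sigma^2)=\tfrac12\log(r/\sigma^2),\qquad\partial_{\sigma^2}\phi(1,\sigma^2)=\tfrac12\bigl(r^{-1}-\sigma^{-2}\bigr).
\end{align}

In this section we allow $n$ rows, still with entries of variance $1/N$. We use the following published result, the replica formula \cite{barbiermacris,barbier}; see also \cite{reeves}. \textit{If all $M$ coefficients are independent with one law $P$ of bounded support, and $n/N\to\alpha>0$, then $I(\be;\bm y\,|\,\X)/N$ tends to the minimum of (\ref{pot}) taken with $P_0=P_1=P$.} We need it for two laws.

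\begin{lemma}\label{lem:info}
If $n/N\to\alpha>0$, then $I(\be;\bm y\,|\,\X)/N\to\phi(\alpha,\sigma^2)$.
\end{lemma}

\begin{proof}
For independent random vectors $\bm a,\bm a'$, differential entropy satisfies
\begin{align}\label{sub}
0\le h(\bm a+\bm a'+\sigma\bm\varepsilon)-h(\bm a+\sigma\bm\varepsilon)\le I(\bm a';\bm a'+\sigma\bm\varepsilon)\le\E\|\bm a'\|^2/2\sigma^2 .
\end{align}
Hence the information changes by $O(1)$ when $S$ changes by one.

We may also assume that the laws have bounded support. To see this, replace by zero the coefficients whose modulus exceeds a large constant. Conditioning on their positions changes either information by at most the entropy of those positions, and (\ref{sub}) then bounds the effect of the replacement. Both errors are arbitrarily small multiples of $N$. The same argument applies to $I_0$ and $I_1$, uniformly for $s\geq\sigma^2$, where the minimisers lie.

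Draw independent labels $\ell_k\in\{0,1\}$ with mean $\gamma/\kappa$, and let $H_0$ be the entropy of one label. Draw $\beta_k$ from $P_{\ell_k}$, and put $\be'=\be+T\bm\ell$ and $\bm y'=\X\be'+\sigma\bm\varepsilon$, with $T$ large. The replica formula applies to $\be'$, and
\[
I(\be';\bm y'\,|\,\X)=MH_0-H(\bm\ell\,|\,\bm y',\X)+I(\be;\bm y'\,|\,\X,\bm\ell).
\]
Since $\sum_k\ell_k=S+o(N)$ in mean, the last term is the information we want, up to $o(N)$.

Let $\hat{\bm\ell}\in\{0,1\}^M$ minimise $\|\bm y'-T\X\hat{\bm\ell}\|$. With probability tending to one, $\|\X(\hat{\bm\ell}-\bm\ell)\|\le C\sqrt N/T$, where $C$ does not depend on $T$. A fixed $\bm d\in\{0,\pm1\}^M$ with $\|\bm d\|^2\geq\epsilon N$ satisfies $\|\X\bm d\|\le C\sqrt N/T$ with probability at most $(C'/T\sqrt\epsilon)^n$. For large $T$, a union bound over $3^M$ vectors shows that $\hat{\bm\ell}$ makes fewer than $\epsilon N$ errors with probability tending to one. By Fano's inequality, $\limsup_N H(\bm\ell\,|\,\bm y',\X)/N\to0$ as $T\to\infty$.

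The potential for $\be'$ is (\ref{pot}) plus $\kappa I(\ell;\beta'+\sqrt{s/\alpha}\,Z)$. This extra term lies in $[0,\kappa H_0]$ and tends to $\kappa H_0$ as $T\to\infty$, uniformly for bounded $s$. Since $\Phi\to\infty$ as $s\to\infty$, the minimum tends to $\phi+\kappa H_0$. Cancelling $\kappa H_0$ finishes the proof.
\end{proof}

Call a sequence of regression problems \textit{admissible} if (\ref{ratios}) holds, $n/N\to1$ and the noise level tends to $\sigma$. A \textit{learner} maps the data, $N$ and the order to a coefficient vector. It \textit{has error $s$} if the prediction error of that vector tends to $s$ in probability along every admissible sequence. Telling the learner the order is harmless, because we shall run it only after deleting a window of columns that contains the unknown order.

\begin{lemma}\label{lem:pred}
Let the noise level be regular.
\begin{enumerate}
\item[(a)] Along an admissible sequence, every estimator $\bm b$ satisfies $R(\bm b)\geq r-o_P(1)$.
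\item[(b)] There is a single learner, not depending on $P_0,P_1,\sigma,\gamma,\kappa$, which has error $r$.
\item[(c)] There is a single polynomial-time learner which has error $r$ whenever $P_0$ and $P_1$ are Gaussian, possibly degenerate.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\F_n$ be generated by the first $n$ rows and responses. Let $\hat\be_n$ and $\mathbb C_n$ be the posterior mean and covariance, and put $V_n=\operatorname{tr}\mathbb C_n/N$ and $R_n=\sigma^2+V_n$. Since $\|\be\|^2/N$ converges in $L^1$ to a constant, the $R_n$ are uniformly integrable. Call a sequence $n\sim N$ \textit{good} if $\E\|\mathbb C_n\|_{\rm op}/N\to0$.

Let $\bm u$ be a leading unit eigenvector of $\mathbb C_n$, and let $\bm d=\be-\hat\be_n$. From $m$ further rows, the average of $N\ip{\bm x_i}{\bm u}(y_i-\ip{\bm x_i}{\hat\be_n})$ estimates $\ip{\bm u}{\bm d}$ without bias and with variance at most $2NR(\hat\be_n)/m$. Correcting $\hat\be_n$ along $\bm u$ therefore gives
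\begin{align}\label{drop}
\E\|\mathbb C_n\|_{\rm op}/N\le\E R_n-\E R_{n+m}+2\E R_n/m .
\end{align}
Take $m=\lfloor N^{1/3}\rfloor$. As $\E R_n$ is bounded and non-increasing, among any $m$ consecutive steps of length $m$ there is one over which it drops by $O(1/m)$. There are thus good sequences on either side of any $n\sim N$.

Let $n$ be good, and let $\bm d'$ be an independent posterior copy of $\bm d$. Then $\ip{\bm d}{\bm d'}/N$ and $\ip{\bm d}{\hat\be_n}/N$ tend to zero in probability. So does
\begin{align}\label{shell}
\|\bm d\|^2/N-V_n=\bigl(\|\be\|^2-\E[\|\be\|^2\,|\,\F_n]-2\ip{\bm d}{\hat\be_n}\bigr)/N .
\end{align}
Let $\varphi(t)$ be the characteristic function of $\ip{\bm x_{n+1}}{\bm d}$ given $\F_n$ and $\bm x_{n+1}$. Given $\F_n$, the means of $\varphi(t)$ and $|\varphi(t)|^2$ equal those of $e^{-t^2\|\bm d\|^2/2N}$ and $e^{-t^2\|\bm d-\bm d'\|^2/2N}$. Hence $\varphi(t)-e^{-t^2V_n/2}\to0$ in probability. This conditional central limit argument is also used in \cite{reeves}. Mutual information is weakly lower semicontinuous, so
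\[
I(\be;y_{n+1}\,|\,\F_n,\bm x_{n+1})\geq\tfrac12\E\log(R_n/\sigma^2)-o(1).
\]
The left side is the increment in $n$ of the total information, which is concave in $n$. By Lemma \ref{lem:info} and (\ref{deriv}) it tends to $\frac12\log(r/\sigma^2)$. A noise level that only tends to $\sigma$ is covered by monotonicity. Thus $\E\log(R_n/r)\le o(1)$.

The total information is also concave in $\sigma^{-2}$, so its derivative in the noise level converges too. By (\ref{deriv}), de Bruijn's identity and the symmetry of the rows, the mean Fisher information of the law of $y_{n+1}$ given $\F_n$ and $\bm x_{n+1}$ tends to $1/r$. Fisher information is at least the inverse variance, so Jensen's inequality gives $\E[r/R_n]\le1+o(1)$. Adding the two bounds,
\[
\E\bigl[\log(R_n/r)+r/R_n-1\bigr]\le o(1).
\]
The integrand is non-negative and vanishes only at $R_n=r$. Hence $R_n\to r$ in probability and in mean along good sequences. By monotonicity $\E R_n\to r$ for every $n\sim N$, and by (\ref{drop}) every such sequence is good.

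Equation (\ref{shell}) now gives $R(\hat\be_n)\to r$. For any other estimator, let $\bm u'$ be the direction of $\bm b-\hat\be_n$. Then $R(\bm b)\geq R(\hat\be_n)-\ip{\bm d}{\bm u'}^2/N$, and the last term has mean $o(1)$.

(b) We use Barron's chain-rule argument \cite{barron}. Put positive prior weight on every triple $(P_0',P_1',\sigma')$ in which $\sigma'>0$ is rational and the laws have finitely many rational atoms with rational weights. Couple $\be$ with a vector $\be'$ drawn under such a triple. The relative entropy from the true law of the data to the hierarchical one is at most
\[
\log\frac1{\text{weight}}+n\Bigl[\log\frac{\sigma'}\sigma+\frac{\sigma^2+\E\|\be-\be'\|^2/N}{2\sigma'^2}-\frac12\Bigr].
\]
The bracket can be made arbitrarily small, so the relative entropy is $o(N)$. Let $n'=n-\lceil\sqrt N\rceil$. By the chain rule and Pinsker's inequality, there is a sequence $j^*\le n'$ with $j^*\sim N$ such that the true and hierarchical laws of the next row and response, given $\F_{j^*}$, differ by $o(1)$ in mean total variation.

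For each $j\le n'$, let $\bm b_j$ maximise the hierarchical expectation, given $\F_j$, of the bounded utility $\exp[-\frac12(y_{j+1}-\ip{\bm x_{j+1}}{\bm b})^2]$. Given $\be$, the true mean of this utility is $(1+R(\bm b))^{-1/2}$. Comparison with $\hat\be_{j^*}$ gives
\[
\E(1+R(\bm b_{j^*}))^{-1/2}\geq(1+r)^{-1/2}-o(1).
\]
Together with (a), this forces $R(\bm b_{j^*})\to r$. The learner returns the $\bm b_j$ with the highest average utility on the last $\lceil\sqrt N\rceil$ rows. By Hoeffding's inequality these averages are all within $o_P(1)$ of their means, so the learner has error $r$.

(c) For Gaussian laws with mean vector $\bm\mu$ and diagonal covariance $\mathbb D$, the posterior mean is
\[
\bm\mu+\mathbb D\X^\tr(\X\mathbb D\X^\tr+\sigma^2\mathbb I)^{-1}(\bm y-\X\bm\mu).
\]
When $\|\X\|_{\rm op}$ and $\|\bm y\|/\sqrt N$ are bounded, this is locally $O(\sqrt N)$-Lipschitz in the two means, the two variances and $\sigma^2$. Compute it from $n'$ rows for all permissible values of these five numbers on a grid of mesh $1/N$ in $[-N,N]$, and choose among the results as in (b).
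\end{proof}

\section{From prediction to an information criterion}\label{sec:ic}

Chisquared criteria estimate the noise vector by projecting the data onto noise space. The next lemma shows that any other estimate of the noise vector can be used, and that only its overlap with the true one matters. For a set $W$ of columns, subscripts $W$ and $-W$ denote restriction to $W$ and to its complement.

\begin{lemma}\label{lem:rep}
Fix $W$, and put $\bxi=\X_W\be_W+\sigma\bm\varepsilon$ and $\omega^2=\sigma^2+\|\be_W\|^2/N$. Let $\bm e$ be a possibly randomised function of $(\X_{-W},\bm y)$ with $\|\bm e\|^2=N$. Then
\[
\X_W^\tr\bm e=A\be_W+\bm g,\qquad A=\frac{\ip{\bxi}{\bm e}}{N\omega^2}+O_P(N^{-1/2}),
\]
where $A$ is a scalar and $\bm g$ is standard normal and independent of $\be$.
\end{lemma}

\begin{proof}
Given $\be$, $\bxi$, $\X_{-W}$ and $\bm e$, the vector $\X_W^\tr\bm e$ is Gaussian with mean $\be_W\ip\bxi{\bm e}/N\omega^2$ and covariance $\mathbb I-\be_W\be_W^\tr/N\omega^2$. Add $Z\be_W/\omega\sqrt N$ to its centred part to obtain $\bm g$, and subtract the same vector from its mean.
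\end{proof}

Given a learner, we define a criterion in four steps. The first is a standard change-point estimate \cite{dumbgen}, and the third borrows debiasing and cross-fitting from \cite{javanmard,chernozhukov}.

\begin{enumerate}
\item Let $N_K(t)$ count the $k\le K$ with $\ip{\bm v_k}{\bm y}\le t$. Let $\tilde K$ maximise $\sup_t|N_K(t)-(K/M)N_M(t)|$.

\item Put $w=\lceil N^{2/3}\rceil$ and shift the lattice $w\mathbb Z$ by a uniformly random integer in $\{1,\ldots,w\}$. Let $K_0$ be the lattice point nearest to $\tilde K$, and let $W=\{K_0-2w+1,\ldots,K_0+2w\}$. If $W$ does not fit inside $\{1,\ldots,M\}$, return $\tilde K$.

\item Split the rows into folds of size between $\lfloor\sqrt N\rfloor$ and $2\sqrt N$. For each fold, run the learner on the other rows and the columns outside $W$, with order $K_0-2w$. Compute the residuals on the fold and rescale them to have mean square one. Collect them into a vector $\bm e$, and put $z_k=\ip{\bm v_k}{\bm e}$ for $k\in W$.

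\item Consider mixtures of unit-variance normal laws with centres in $\{i/N:|i|\le N^2\}$. Let $\hat q_1$ and $\hat q_0$ be the mixture densities closest in Kolmogorov distance to the empirical laws of the first $w$ and the last $w$ values $z_k$, respectively. Return the $\hat K\in W$ that minimises
\begin{align}\label{ic}
\mathrm{IC}(K)=-2\sum_{k\in W,\;k\le K}\log\hat q_1(z_k)\;-\;2\sum_{k\in W,\;k>K}\log\hat q_0(z_k).
\end{align}
\end{enumerate}
The fits in Step 4 are linear programmes, so the work apart from the learner is polynomial.

\begin{theorem}\label{thm:forward}
Under the assumptions of Section \ref{sec:model}, if the learner has error $s$, then $\Pr_S(\hat K=S)\to\Psi(s)$ and $\hat K-S=O_P(1)$.
\end{theorem}

\begin{proof}
\textit{The window.} Apply Lemma \ref{lem:rep} to all columns, with $\bm e=\sqrt N\bm y/\|\bm y\|$. The $\ip{\bm v_k}{\bm y}$ are proportional to $A\beta_k+g_k$, where $A$ tends to a positive constant. The counts $N_K(t)$ therefore count the independent points $(\beta_k,g_k)$ in half-planes. By the Vapnik--Chervonenkis inequality, applied on each side of $S$, such counts are within $O_P(\sqrt{N\log N})$ of their means, uniformly in the half-plane and in $K$. Up to this error, the statistic in Step 1 equals
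\[
\frac{\min(K,S)\,[M-\max(K,S)]}{M}
\]
times the Kolmogorov distance between the two laws of $a\beta+Z$, evaluated at $a=A$. That distance has a positive limit, so $\tilde K-S=O_P(\sqrt{N\log N})=o_P(w)$.

Because of the random shift, $K_0$ is the lattice point nearest to $S$ with probability tending to one. We may therefore take $W$ to be deterministic, with $|K_0-S|\le w/2$.

\textit{The statistics.} Define $\bxi$ and $\omega$ as in Lemma \ref{lem:rep}. Given $\be_W$, the learner faces a problem with noise level $\omega$, and $\omega\to\sigma$ in probability. Its prediction error $R$ thus tends to $s$ in probability, uniformly in the choice of fold. Given $\be$ and the learner's output, the residuals on a fold $B$ are independent $\Nd(0,R)$ variables, each with covariance $\omega^2$ with its $\xi_i$. Hence $\ip{\bxi_B}{\bm e_B}/|B|\omega^2$ tends to $a=s^{-1/2}$ in probability. Its second moment is at most $\sigma^{-2}$, so the convergence holds in $L^1$ and survives averaging over folds. Lemma \ref{lem:rep} gives
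\[
z_k=A\beta_k+g_k\quad(k\in W),\qquad A\to a\text{ in probability}.
\]

\textit{The criterion.} Let $q_j$ be the density of $a\beta+Z$ for $\beta\sim P_j$. The two empirical laws in Step 4 converge to these laws, and so the fitted mixtures do too. Mixture densities are uniformly Lipschitz, so $\hat q_j\to q_j$ uniformly, in probability. Every such density also satisfies
\[
q(0)^2e^{-z^2}\le q(z)\le1,
\]
by $(z-u)^2\le2z^2+2u^2$ and Jensen's inequality. Put
\[
D_k=\log\frac{\hat q_1}{\hat q_0}(z_k)-\log\frac{q_1}{q_0}(a\beta_k+g_k).
\]
There is then a constant $C$ such that, for each $\epsilon>0$ and with probability tending to one,
\[
|D_k|\le\epsilon+C(1+\beta_k^2+g_k^2)\,\mathbf 1\{\beta_k^2+g_k^2>1/\epsilon\}\qquad\text{for all }k\in W.
\]
On each side of $S$ these bounds are independent and identically distributed, with a mean that vanishes as $\epsilon\to0$. By the maximal inequality for averages, the average of $|D_k|$ between $S$ and $K$ is $o_P(1)$ uniformly in $K$.

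It follows that $\frac12[\mathrm{IC}(S)-\mathrm{IC}(S+j)]$ differs by at most $o_P(1)|j|$ from the two-sided log-likelihood walk of Lemma \ref{lem:walk}. That walk drifts downwards linearly on both sides. Its steps have no atoms, since $\log(q_1/q_0)$ is analytic and not constant. Its maximiser is therefore unique and is unchanged by a sufficiently small perturbation of this kind. So $\hat K-S$ equals this maximiser with probability tending to one, and (\ref{walk}) is the probability that it is zero.
\end{proof}

\section{From an information criterion to prediction}\label{sec:back}

A criterion outputs one integer and may be an arbitrary function of the data. We now show that a good one nevertheless contains a good estimate of the whole vector $\be$.

\begin{theorem}\label{thm:back}
Under the assumptions of Section \ref{sec:model}, suppose that the mean success rate of a criterion over an $L$-block $\{S_0,\ldots,S_0+L\}$ has lower limit greater than $\Psi_L(s)$. Then there is a randomised estimator $\bm b$ with
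\[
\liminf_{N\to\infty}\;\Pr\nolimits_{S_0}\bigl(R(\bm b)\le s\bigr)>0 .
\]
It uses polynomially many calls to the criterion, real arithmetic operations and draws from Gaussian laws, $P_0$ and $P_1$. It may depend on the model constants, the block, $s$ and the margin in the hypothesis. The same holds along a subsequence of $N$.
\end{theorem}

The tool is that the power of a test against a planted direction depends essentially on a bounded number of coordinates of that direction, and that these can be found by sampling. Related dimension reductions for functions on Gaussian space appear in \cite{dmn,dkktz}. Tensors carry the Euclidean norm.

\begin{lemma}\label{lem:sub}
Let $Q_{\bth}$, for $\bth\in\mathbb R^D$ with $\|\bth\|\le\rho$, be probability laws with
\[
\frac{\mathrm dQ_{\bth}}{\mathrm dQ_0}=\sum_{k\geq0}\ip{H_k}{\bth^{\otimes k}} .
\]
Assume that the random tensors $H_k$ are symmetric, that $\E_0\ip{H_k}{T}^2\le a_k^2\|T\|^2$ for every tensor $T$, and that $\sum_ka_k\rho^k<\infty$. Let $f$ be a possibly randomised test, and let $F(\bth)=\E_{\bth}f$. For $\epsilon>0$, a number of evaluations of $f$ on samples from $Q_0$ that is polynomial in $D$ yields an orthogonal projector $\Pi$ such that, with probability at least $1-\epsilon$,
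\[
\sup_{\|\bth\|\le\rho}|F(\bth)-F(\Pi\bth)|\le\epsilon .
\]
The polynomial and a bound on the rank of $\Pi$ depend only on $(a_k)$, $\rho$ and $\epsilon$.
\end{lemma}

\begin{proof}
We have $F(\bth)=\sum_k\ip{T_k}{\bth^{\otimes k}}$ with $T_k=\E_0[fH_k]$ and $\|T_k\|\le a_k$. Choose $k_0$ with $\sum_{k>k_0}a_k\rho^k\le\epsilon/4$, and then $\delta>0$ with $2\delta\sum_{k\le k_0}k\rho^k\le\epsilon/2$. Since $\E_0\|H_k\|^2\le a_k^2D^k$, averaging $O(D^{k_0})$ samples gives estimates with $\|\hat T_k-T_k\|\le\delta$ for $1\le k\le k_0$, with probability at least $1-\epsilon$.

View $\hat T_k$ as a $D\times D^{k-1}$ matrix. Let $\Pi$ project onto the span, over $1\le k\le k_0$, of its first $\lceil(1+a_k/\delta)^2\rceil$ left singular vectors. On the event just described the remaining singular values are at most $\delta$, so $(\mathbb I-\Pi)T_k$ has operator norm at most $2\delta$. Replace $\bth$ by $\Pi\bth$ one factor at a time. By symmetry, $\ip{T_k}{\bth^{\otimes k}}$ changes by at most $2k\delta\rho^k$, and summation gives the claim.
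\end{proof}

We use two families. Define the Hermite tensors by
\[
e^{\ip{\bm g}{\bth}-\|\bth\|^2/2}=\sum_k\frac{\ip{h_k(\bm g)}{\bth^{\otimes k}}}{\sqrt{k!}},
\]
so that $\E\ip{h_k(\bm g)}{T}^2\le\|T\|^2$ for standard normal $\bm g$.

In the \textit{shift family}, a label and a vector $\bm c\in\mathbb R^L$ with $\|\bm c\|\le C$ are drawn from a fixed law. Then $\mathbb G=\bth\bm c^\tr+\mathbb G_0$ is drawn, where $\mathbb G_0$ is a standard normal $D\times L$ matrix. Here $H_k=\|\bm c\|^kh_k(\mathbb G\bm c/\|\bm c\|)/\sqrt{k!}$ and $a_k=C^k/\sqrt{k!}$, so any $\rho$ is allowed.

In the \textit{regression family}, we draw $m$ independent Gaussian pairs $(\bm g_i,t_i)\in\mathbb R^D\times\mathbb R$ with standard normal marginals and $\E[t_i\bm g_i]=\bth$. By Mehler's formula the likelihood ratio is $\prod_i\sum_kh_k(t_i)\ip{h_k(\bm g_i)}{\bth^{\otimes k}}$. Its part of degree $k$ is a sum of at most $(k+1)^m$ products, each satisfying the moment bound with constant one. We may take $a_k=(k+1)^m$ and any $\rho<1$.

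\begin{proof}[Proof of Theorem \ref{thm:back}]
Put $a=s^{-1/2}$. By continuity, choose $\eta>0$ such that the lower limit in the hypothesis exceeds $\Psi_L((a+6\eta)^{-2})$. Let $W=\{S_0+1,\ldots,S_0+L\}$, $\bxi=\X_W\be_W+\sigma\bm\varepsilon$ and $\mathbb G=\sqrt N\,\X_W$.

At each order in the block, we may replace the true law by one in which
\begin{align}\label{ref}
\bm y=\X_{-W}\be_{-W}+\bxi,\qquad\mathbb G=\bth\be_W^\tr+\mathbb G_0,\qquad\bth=\frac{\bxi}{\sigma^2\sqrt N},
\end{align}
where $\bxi\sim\Nd(0,\sigma^2\mathbb I)$, $\mathbb G_0$, $\X_{-W}$ and $\be$ are independent. Indeed, given $\be_W$, the $N$ rows of $(\bxi,\mathbb G)$ are independent centred Gaussian vectors under both laws, with covariances that differ by $O(1/N)$. The total variation distance is thus $o(1)$. In (\ref{ref}), the law of $U=(\X_{-W},\bm y)$ does not depend on the order. Our estimator will use only $U$.

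\textit{Step 1: estimating the noise vector.} Fix $U$. In the shift family with $D=N$, let the label $j$ be uniform on $\{0,\ldots,L\}$. Let $\bm c$ be distributed as $\be_W$ at order $S_0+j$, except that it is set to zero when its norm exceeds $C$. Choose $C$ so that this has probability at most $\epsilon$. Let $f$ indicate that the criterion returns $S_0+j$ when given $U$ and the columns $\mathbb G/\sqrt N$. By (\ref{ref}), the mean success rate is at most $\E F(\bth)+\epsilon+o(1)$.

For a fixed vector $\bth'\neq0$, the statistic $\mathbb G^\tr\bth'/\|\bth'\|^2$ is sufficient for $j$. It equals $\bm c$ plus independent noise of variance $\|\bth'\|^{-2}$ per coordinate. Hence $F(\bth')\le\Psi_L(\|\bth'\|^{-2})+\epsilon$, and this also holds at $\bth'=0$. Apply Lemma \ref{lem:sub} with $\rho=2/\sigma$, noting that $\|\bth\|\to1/\sigma$. The mean success rate is then at most
\[
\E\,\Psi_L\bigl(\|\Pi\bth\|^{-2}\bigr)+4\epsilon+o(1).
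\]
For small $\epsilon$, it follows that $\|\Pi\bth\|>a+6\eta$ with probability bounded away from zero.

Draw a uniformly random vector of length $\sqrt N$ in the range of $\Pi$. Since the rank is bounded, its inner product with $\bxi/N\sigma^2$ exceeds $a+5\eta$ with probability bounded away from zero. Clip its entries at $\pm C_1$ and call the result $\bm e=\bm e(U)$. At most $N/C_1^2$ entries are affected, so the inner product changes by at most $\sigma^{-2}C_1^{-1/2}(\sum_i\xi_i^4/N)^{1/4}$. For large $C_1$ there is therefore a $p>0$ such that, for large $N$,
\begin{align}\label{overlap}
\|\bm e\|^2\le N,\qquad\max_i|e_i|\le C_1,\qquad\Pr\Bigl(\frac{\ip{\bm e}{\bxi}}{N\sigma^2}>a+4\eta\Bigr)\geq8p .
\end{align}

\textit{Step 2: a test on a bounded number of rows.} Let $\lambda$ and $m$ be constants to be chosen, and let $B$ be a uniformly random set of $m$ rows. Draw a standard normal $\bm\zeta\in\mathbb R^m$ and add $\lambda\bm\zeta/\sqrt m$ to the responses in $B$. Compute $\bm e$ from the perturbed data and put $\bm u=\bm e_B/\|\bm e_B\|$, with $\bm u=0$ if $\bm e_B=0$. The test \textit{passes} if
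\[
\ip{\bm\zeta}{\bm u}>\lambda(a+2\eta).
\]

Suppose that the rows in $B$ follow any linear regression with independent Gaussian errors of variance $\tau^2$. Let $\bxi'$ be their error vector after the perturbation. The vector $\bm u$ depends on $\bm\zeta$ only through $\bxi'$. Regressing $\bm\zeta$ on $\bxi'$ gives
\begin{align}\label{test}
\ip{\bm\zeta}{\bm u}=\frac{\lambda\ip{\bxi'}{\bm u}}{\sqrt m\,(\tau^2+\lambda^2/m)}+Z',
\end{align}
where $Z'$ is conditionally centred normal with variance at most one.

If $\tau^{-1}\le a+\eta$, the first term is at most $\lambda(a+\eta)\sqrt{Y_m/m}$, where $Y_m$ is chisquared with $m$ degrees of freedom. Whatever the other rows are, the test then passes with probability at most
\begin{align}\label{low}
\Pr\Bigl(\sqrt{Y_m/m}>\frac{a+3\eta/2}{a+\eta}\Bigr)+\Pr(Z>\lambda\eta/2).
\end{align}

Under the actual law, $\tau=\sigma$. The perturbation changes the law of the errors by $O(\lambda^2/\sqrt m)$ in total variation. Up to that error, (\ref{overlap}) holds for the perturbed data, with $B$ independent of them. Chebyshev's inequality for the averages of $e_i\xi_i$ and $e_i^2$ over $B$ then gives
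\[
\Pr\Bigl(\frac{\ip{\bxi'}{\bm u}}{\sigma^2\sqrt m}>a+3\eta\Bigr)\geq7p
\]
for large $m$ and $N$. Choose $\lambda$ with $\Pr(Z>\lambda\eta/2)\le p/2$, and then choose $m$ large. By (\ref{test}) the test passes with probability at least $6p$ under the actual law, while (\ref{low}) is at most $p$.

\textit{Step 3: estimating the coefficients.} Let $\omega^2$ be the limit of $\sigma^2+\|\be\|^2/N$, and put $\bth^*=\be_{-W}/\omega\sqrt N$. Then $\|\bth^*\|^2\to1-\sigma^2/\omega^2$, so we may restrict to the event $\|\bth^*\|\le\rho$ for a fixed $\rho<1$. Condition on $\be$, on $B$ and on the rows outside $B$. The $m$ pairs $(\sqrt N\bm x_{i,-W},\,y_i/\omega)$ with $i\in B$ are within $o_P(1)$ in total variation of the regression family at $\bth^*$.

Let $F^*$ be the power function of our test in that family. It depends only on $B$ and the rows outside $B$. By Step 2, $\E F^*(\bth^*)\geq5p$ for large $N$, and so $F^*(\bth^*)>3p$ with probability at least $2p$. Lemma \ref{lem:sub} with $\epsilon=p$ yields a projector $\Pi^*$ of bounded rank such that $F^*(\Pi^*\bth^*)>2p$ with probability at least $p$.

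At the parameter $\Pi^*\bth^*$, the rows in $B$ follow a linear regression with error variance
\[
\tau^2=\omega^2\bigl(1-\|\Pi^*\bth^*\|^2\bigr)=\sigma^2+\|\be_{-W}-\Pi^*\be_{-W}\|^2/N+o_P(1).
\]
By (\ref{low}), a power above $p$ forces $\tau^2<(a+\eta)^{-2}<s$.

Finally, draw $\bm b$ uniformly from the ball of radius $\omega\sqrt N$ in the range of $\Pi^*$, and extend it by zeros on $W$. The rank is bounded, so $\bm b$ falls within any fixed multiple of $\sqrt N$ of $\Pi^*\be_{-W}$ with probability bounded away from zero. For a small enough multiple this gives $R(\bm b)\le s$. Step 3 runs the test polynomially often, and each run makes polynomially many calls to the criterion.
\end{proof}

\section{Results}\label{sec:res}

The two reductions meet at the optimal prediction error.

\begin{theorem}[Optimal success rate]\label{thm:main}
Consider the Gaussian model (\ref{model}) with the ratios (\ref{ratios}), distinct laws $P_0,P_1$ of finite variance and a regular noise level. Let $r$ minimise (\ref{pot}) at $\alpha=1$.
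\begin{enumerate}
\item[(a)] Every criterion, even one that knows $P_0$, $P_1$ and $\sigma$, has mean success rate at most $\Psi(r)+o(1)$ over every range.
\item[(b)] There is a single criterion, depending on none of $P_0,P_1,\sigma,\gamma,\kappa$, such that for every sequence of orders with $S/N\to\gamma$,
\[
\Pr\nolimits_S(\hat K=S)\to\Psi(r)>0\qquad\text{and}\qquad\hat K-S=O_P(1).
\]
If only Gaussian laws $P_0,P_1$ are considered, the criterion can be taken to run in polynomial time.
\item[(c)] For every chisquared criterion, the upper limit of the mean success rate over a range is strictly below $\Psi(r)$. It is zero if $\gamma\geq1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose that the upper limit exceeds $\Psi(r)$. By Lemma \ref{lem:walk} and continuity, it exceeds $\Psi_L(s)$ for some $L$ and some $s<r$. Along a subsequence, some $L$-block then satisfies the hypothesis of Theorem \ref{thm:back}. The resulting estimator contradicts Lemma \ref{lem:pred}(a).

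(b) Apply Theorem \ref{thm:forward} to the learners of Lemma \ref{lem:pred}(b) and (c).

(c) The best linear estimator shows that $m_1(r)<r$, and clearly $m_0(r)\le\int\beta^2\,\mathrm dP_0$. For $\gamma<1$, Eq.~(\ref{fix}) then gives $r<r_\chi$. The claim follows from Theorem \ref{thm:chi} and the strict monotonicity of $\Psi$.
\end{proof}

As a first example, take Akaike's priors $P_1=\Nd(0,\Delta^2)$ and $P_0=\Nd(0,\delta^2)$ with $\Delta>\delta\geq0$. Equation (\ref{fix}) becomes
\begin{align}
1=\frac{\sigma^2}r+\frac{\gamma\Delta^2}{r+\Delta^2}+\frac{(\kappa-\gamma)\delta^2}{r+\delta^2}.
\end{align}
The right side decreases in $r$, so every noise level is regular. Put $v=(r+\Delta^2)/(r+\delta^2)$, and let $Y_m$ again be chisquared with $m$ degrees of freedom. The optimal success rate is
\begin{align}
\exp\Bigl[-\sum_{m=1}^\infty\frac1m\Bigl\{\Pr\Bigl(Y_m>\frac{mv\log v}{v-1}\Bigr)+\Pr\Bigl(Y_m\le\frac{m\log v}{v-1}\Bigr)\Bigr\}\Bigr].
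\end{align}
For $\delta=0$ and $\gamma>1$, we have $v\to\gamma/(\gamma-1)$ as $\sigma\to0$. At $\gamma=2$ the series gives a rate of about $0.08$, the value quoted in the Introduction.

As a second example, let the model parameters be $\pm1$ with equal probability and let the noise parameters vanish. Since $\Phi(\sigma^2;1,\sigma^2)\le\gamma\log2$, we have $r\le e\,4^\gamma\sigma^2$. By the lower bound in Lemma \ref{lem:walk}, the optimal success rate tends to one as $\sigma\to0$ through regular levels, for every $\gamma$. The shape of the coefficient law can thus make the difference between $8\%$ and near certainty, and the criterion of Theorem \ref{thm:main}(b) learns that shape from the data.

Theorem \ref{thm:back} also transfers computational hardness. Suppose that every polynomial-time estimator, even if told the model and its order, satisfies $\Pr(R\le s)\to0$ whenever $S/N\to\gamma$. The argument for part (a) then shows that no polynomial-time criterion has mean success rate above $\Psi(s)+o(1)$ over a range. The supposition is expected to hold for $s$ below the largest solution of (\ref{fix}), which is the error of approximate message passing; see \cite{celentano}. We do not prove it, and none of our theorems depends on it.

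\section{Discussion and conclusions}\label{sec:dsc}

Three ideas lead to the optimal success rate. The first is that a criterion needs an estimate of the noise vector, and that projection onto noise space is only one such estimate. Its squared overlap with the noise is $1-S/N$, which is why chisquared criteria fail at $S=N$. The out-of-sample residuals of a predictor with bounded error keep a positive overlap at every ratio $S/N$.

The second is that Akaike's two priors can be learned. When there are many model parameters and many noise parameters, ignorance of their laws and of the noise level costs nothing in the limit.

The third is that a successful criterion must implicitly estimate the noise vector, and through it the coefficients. In the regime studied here, the limit on identification is therefore set by the limit on prediction.

The results have definite boundaries. They are asymptotic, and the criterion (\ref{ic}) has not been tuned for small samples. Gaussianity of the design and errors is used throughout, and nonlinear models are not covered. Theorem \ref{thm:main} says nothing at the countably many noise levels where the minimiser is not unique. For non-Gaussian coefficient laws we do not claim that the optimal criterion is efficiently computable. Finally, the two reductions are not exact inverses, since Theorem \ref{thm:forward} needs a predictor that succeeds with probability tending to one and Theorem \ref{thm:back} supplies one that succeeds with non-vanishing probability. This does not affect the statistical optimum, but closing the gap would make the computational correspondence exact as well.

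\end{document}
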